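\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\sat}{sat}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\A}{{\mathbb A}}
\newcommand{\EI}{\mathcal{EI}}

\title{A Dichotomy for Horn Set Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{set constraint satisfaction problem (set CSP)} asks for sets that satisfy given constraints, each taken from a fixed finite list of Boolean combinations of equations between set terms. We classify the complexity of all set CSPs whose constraints are \emph{Horn}, that is, conjunctions of clauses with at most one equation and any number of disequations. The terms are arbitrary, and no particular relation is assumed to be present. Every such problem is solved by local consistency, or is solved by local consistency together with Gaussian elimination, or is NP-complete. The criterion is decidable. The hardness proof uses Ramsey theory to show that, outside the tractable cases, a finite gadget forces some point of every solution to behave like an ultrafilter or its negation. As consequences we obtain a dichotomy for recognising minimal Boolean constraint networks over a fixed finite language, and four maximal tractable set constraint languages, one of which is the class $\EI$ of Bodirsky and Hils.
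\end{abstract}

\section{Introduction}
In a \emph{constraint satisfaction problem} one has to give values to finitely many variables so that a list of conditions is met. For \emph{set constraints} the values are sets, and the conditions speak about intersection, union, and complement. One may demand, say, that $x$ is the disjoint union of two non-empty sets $y$ and $z$, or that $u$ and $v$ are disjoint whenever $x$ is contained in $y$. Conditions of this kind occur in description logics, in spatial reasoning, and in program verification; see~\cite{BH}.

A \emph{set constraint language} $\Gamma$ is a family of relations on ${\cal P}({\mathbb N})$, each defined by a Boolean combination of equations over $\sqcap$, $\sqcup$, complement, $\bf 0$, and $\bf 1$. For finite $\Gamma$ the satisfiability problem $\Csp(\Gamma)$ lies in NP~\cite{MO}, and the basic question is for which $\Gamma$ it lies in P. Drakengren and Jonsson~\cite{DJ} found a first tractable language. Bodirsky and Hils~\cite{BH} extended it to a language $\EI$, and proved that adding any further relation to $\EI$ leads to NP-hardness.

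A set constraint has two levels: an outer propositional formula whose atoms are equations, and the inner Boolean terms in these equations. We call a language \emph{Horn} if the outer formulas can be chosen to be Horn formulas; this is called \emph{outer Horn} in~\cite{BH}. The language of Drakengren and Jonsson is Horn, and every finite sublanguage of $\EI$ has the same CSP as a Horn language. But the Horn condition does not suffice for tractability, as the language consisting of $x\sqcap y=z$, $x\sqcup y=z$, and $x\neq y$ shows~\cite{BH}. The maximality of $\EI$ does not locate the border, because it says nothing about languages that do not contain $\EI$.

\paragraph{Contributions and Outline.}
We determine the complexity of $\Csp(\Gamma)$ for \emph{every} finite Horn set constraint language (Theorem~\ref{thm:main}). The problem is in P or NP-complete, and the criterion is decidable. There are five sources of tractability. Four correspond to the Horn, dual Horn, bijunctive, and affine cases of Schaefer's theorem~\cite{Schaefer}, applied to a certain saturation of the language. The fifth, which we call \emph{sporadic}, contains the two trivial cases of Schaefer's theorem, but also languages in which no constraint has a constant solution. A single algorithm, local consistency combined with Gaussian elimination, solves all five. We also determine when local consistency alone is enough for a tractable language.

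Sections~\ref{sect:csp} and~\ref{sect:languages} describe set constraints by Venn diagrams, and Section~\ref{sect:venn} states the classification. The central step is in Section~\ref{sect:canonical}. There we regard the atomless Boolean algebra as one infinite instance of $\Csp(\Gamma)$, and analyse how a single point can behave in a solution of this instance. Sections~\ref{sect:algorithm} and~\ref{sect:hardness} turn the analysis into an algorithm and into lower bounds. In Section~\ref{sect:maximal} we deduce that $\EI$, its dual, and a bijunctive and an affine analogue are maximal tractable among all set constraint languages, Horn or not. We do not classify the non-Horn languages in general.

\subsection*{Application Areas and Related Literature}
\paragraph{Infinite-Domain Dichotomies.}
Most classifications of infinite-domain CSPs concern reducts of finitely bounded homogeneous structures; see~\cite{Book}. The closest to our setting is that of Bodirsky and Bodor~\cite{BB} for first-order expansions of the basic relations of RCC-5. The atomless Boolean algebra is not such a reduct, because its orbit growth is doubly exponential. It is in fact the standard example where the two usual algebraic hardness criteria come apart~\cite{BKOPP}. We borrow two ideas from this area: making functions canonical by Ramsey's theorem, also for the purpose of decidability~\cite{BPT}, and replacing values by the types of small tuples~\cite{BM}. The treatment of Horn clauses in our algorithm is a form of the independence method~\cite{MO,BJR,BH}.

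\paragraph{Minimal Networks and Robust Satisfiability.}
A constraint network is \emph{minimal} if every tuple of every constraint extends to a solution. Gottlob~\cite{Gottlob} proved hardness results for minimal networks, and related notions of robust satisfiability are studied in~\cite{AGK,Ham,HJ}. Over a fixed finite Boolean language, recognising minimal networks is a Horn set CSP, so we obtain a dichotomy for it (Corollary~\ref{cor:minimal}).

Creignou and H\'ebrard~\cite{CH} classified the problem of finding a non-constant Boolean solution, and Ham~\cite{Ham} the problem of separating all pairs of variables by Boolean solutions. In both cases the border is given by Schaefer's four non-trivial classes. In a Horn set constraint language the disequations may be built into the relations, so that a reduction has to satisfy them on all its auxiliary variables, in whatever form the language prescribes. This is the main difficulty here, and it is the reason for the fifth class.

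\section{Constraint Satisfaction Problems}
\label{sect:csp}
A \emph{constraint language} $\Gamma$ is a set of relations on a common domain $D$. If $\Gamma$ is finite, $\Csp(\Gamma)$ is the problem of deciding whether a conjunction of \emph{constraints} $R(x_1,\dots,x_k)$ with $R\in\Gamma$ is satisfiable. A \emph{primitive positive (pp)} formula is built from constraints and equalities by conjunction and existential quantification. Adding a pp definable relation to $\Gamma$ changes $\Csp(\Gamma)$ only up to polynomial-time equivalence. We say that $\Gamma$ \emph{pp-constructs $K_3$} if some digraph on a power $D^d$ has a pp definable edge relation and is homomorphically equivalent to the triangle $K_3$. In this case 3-colourability reduces to $\Csp(\Gamma)$~\cite{BOP}.

The four \emph{Schaefer operations} on $\{0,1\}$ are $\wedge$, $\vee$, the ternary majority $\maj$, and $\oplus(x,y,z)=x+y+z$. Sums of bits are taken modulo two. The non-empty relations closed under $\oplus$ are the affine subspaces. A relation closed under $\maj$ is the conjunction of its projections to at most two coordinates~\cite{BP}. We need one consequence of Post's description of the Boolean clones.

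\begin{thm}[Post~\cite{Post}]\label{thm:post}
Let $\cal C$ be the set of all operations preserving some family of Boolean relations. If $\cal C$ contains none of $\wedge$, $\vee$, $\maj$, then all its members are affine functions. If it does not contain $\oplus$ either, then each member depends on at most one argument.
\end{thm}

\section{Set Constraint Languages}
\label{sect:languages}
A \emph{tuple} in a Boolean algebra is a map $a$ from a finite set $L$ of \emph{coordinates} to the algebra. We write $\langle a\rangle$ for the subalgebra it generates, and $+$ for symmetric difference. An element is \emph{proper} if it differs from $\bf 0$ and $\bf 1$. Ultrafilters are viewed as homomorphisms to $\{0,1\}$.

A \emph{pattern} on $L$ is an element of $\{0,1\}^L$, and a \emph{type} on $L$ is a non-empty set of patterns. The type of a tuple is
$$\tp(a)=\{p\circ a \mid p \text{ an ultrafilter}\}.$$
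It lists the non-empty regions in the Venn diagram of $a$. For $\pi\colon K\to L$ put $T\circ\pi=\{m\circ\pi\mid m\in T\}$, so that $\tp(a\circ\pi)=\tp(a)\circ\pi$. If $\pi$ is an inclusion we write $T|_K$.

A coordinate $l$ is \emph{determined} by $K$ in $T$ if any two patterns of $T$ that agree on $K$ agree on $l$. It is \emph{constant} if it is determined by $\emptyset$. Two coordinates are \emph{partners} if they differ in every pattern. A type is \emph{reduced} if no coordinate is constant and no two coordinates agree in every pattern. In a reduced type each coordinate has at most one partner.

An equation $t(a)={\bf 1}$ says that $\tp(a)\subseteq U$, where $U$ is the set of patterns satisfying $t$, and every set $U$ arises in this way. So a relation with a quantifier-free definition is the same thing as a set of types. We identify the two and write $T\in R$.

Every type is realised in ${\cal P}({\mathbb N})$. Hence an instance with variable set $V$ is satisfiable if and only if it has a \emph{solution type}: a type $Z$ on $V$ such that $Z\circ x\in R$ for every constraint $R(x)$. Keeping a bounded number of patterns of $Z$ for each constraint shows that the problem is in NP~\cite{MO}.

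\begin{defn}
A relation is \emph{Horn} if it is defined by a conjunction of clauses, each consisting of disequations and at most one equation. A set constraint language is \emph{Horn} if all its relations are.
\end{defn}

The next fact restates the characterisation of these relations by the operation $i$ in~\cite{BH}.

\begin{fact}\label{fact:horn}
$R$ is Horn if and only if $T,S\in R$ implies $T\cup S\in R$.
\end{fact}
\begin{proof}
An equation holds for $T\cup S$ exactly if it holds for both $T$ and $S$, so Horn clauses are preserved by unions. Conversely, let $R$ be closed under unions, and let $T\notin R$. Let $T'$ be the union of the members of $R$ contained in $T$; then $T'\neq T$. The Horn clause $\tp(x)\subseteq T\rightarrow\tp(x)\subseteq T'$ holds on $R$ and fails for $T$.
\end{proof}

Let $\mathfrak A$ be the countable atomless Boolean algebra, with domain $\A$. It also realises every type, so interpreting $\Gamma$ over $\mathfrak A$ does not change $\Csp(\Gamma)$. \emph{From now on we work over $\mathfrak A$.} Tuples of the same type are conjugate under an automorphism of $\mathfrak A$. In particular, every tuple of type $T\circ\pi$ has the form $a\circ\pi$ with $\tp(a)=T$. For a finite subalgebra $B$ we write $\tp(B)$ for the type of the inclusion $B\to\A$.

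Let $B$ have the atoms $z_1,\dots,z_n$, and fix ultrafilters $p_1,\dots,p_n$ of $\mathfrak A$ with $p_j(z_j)=1$. The \emph{profile} of a tuple $a$ over $B$ consists of
$$T_j=\{p\circ a\mid p(z_j)=1\}\quad\text{and}\quad m_j=p_j\circ a\qquad (j\le n).$$
Note that $\tp(a)=T_1\cup\dots\cup T_n$, and that $a_l\in B$ if and only if $l$ is constant in every $T_j$.

\begin{lem}\label{lem:realise}
Let $B$ be a finite subalgebra of $\mathfrak A$.
\begin{enumerate}
\item Any types $T_1,\dots,T_n$ on $L$ and patterns $m_j\in T_j$ form the profile of a tuple.
\item Let $T$ be a type on $L$, let $K\subseteq L$, and let $a\colon K\to B$ have type $T|_K$. Then $a$ extends to a tuple of type $T$ such that $a_l\notin B$ whenever $l$ is not determined by $K$ in $T$.
\end{enumerate}
\end{lem}
\begin{proof}
For (1), split each $z_j$ into non-zero parts labelled by the patterns of $T_j$, giving the label $m_j$ to the part in $p_j$. Let $a_l$ be the join of all parts whose label has value $1$ at $l$. For (2), apply (1) with $T_j=\{m\in T\mid m|_K=p_j\circ a\}$.
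\end{proof}

We call the tuple in (2) a \emph{free extension} of $a$ over $B$.

\section{Venn Maps}
\label{sect:venn}
The classification is stated in terms of uniform ways of redrawing Venn diagrams.

\begin{defn}
A \emph{Venn map} $F$ assigns to every type $T$ a type $F(T)$ on the same coordinates, such that $F(T\circ\pi)=F(T)\circ\pi$ for all maps $\pi$. It \emph{preserves} $\Gamma$ if $T\in R$ implies $F(T)\in R$ for all $R\in\Gamma$.
\end{defn}

For a Schaefer operation $g$, let $e_g(T)$ be the closure of $T$ under $g$. Then $e_g$ is a Venn map. The operation $e$ of~\cite{BH}, which sends a set to the set of its finite non-empty subsets, acts on types as $e_\wedge$.

A \emph{predicate} is an arbitrary function $q\colon\A\to\{0,1\}$. Every non-empty set $Q$ of predicates gives a Venn map
$$F_Q(T)=\{q\circ a\mid q\in Q,\ \tp(a)=T\},$$
and we abbreviate $F_{\{q\}}$ by $F_q$. A predicate is \emph{almost constant} if it takes the same value, its \emph{default}, on all but finitely many elements. The exceptions then lie in a finite subalgebra.

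\begin{defn}
A Venn map is \emph{sporadic} if it equals $F_Q$ for a set $Q$ of almost constant predicates.
\end{defn}

\begin{fact}\label{fact:sporadic}
Let $q$ be almost constant with default $\varepsilon$, and let $T$ be reduced. Then $F_q(T)$ contains the pattern $(\varepsilon,\dots,\varepsilon)$. If $q(b)=\varepsilon$ for all proper $b$, it contains nothing else. If $q(b)\neq\varepsilon$ for some proper $b$, and $T$ has no partners, it contains all patterns that differ from $(\varepsilon,\dots,\varepsilon)$ in exactly one coordinate.
\end{fact}
\begin{proof}
All entries of a tuple of type $T$ are proper, which gives the second claim. For the other two, take a finite subalgebra containing the exceptions of $q$. Over it, extend freely the empty tuple and the one-element tuple $b$, respectively.
\end{proof}

Until the end of Section~\ref{sect:hardness}, $\Gamma$ is a finite Horn set constraint language, and $k\ge1$ bounds the arities of its relations. Define the \emph{saturation} of a type by
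$$\sat(T)=\bigcup\{F(T)\mid F\text{ a Venn map preserving }\Gamma\}.$$
This is a Venn map, and it preserves $\Gamma$ by Fact~\ref{fact:horn}. Since the identity and $\sat\circ\sat$ preserve $\Gamma$ as well, we have $T\subseteq\sat(T)=\sat(\sat(T))$. We call $T$ \emph{saturated} if $\sat(T)=T$. Restrictions of saturated types are saturated.

\begin{defn}
$\Gamma$ \emph{admits} a Schaefer operation $g$ if every saturated type is closed under $g$.
\end{defn}

\begin{lem}\label{lem:admits}
$\Gamma$ admits $g$ if and only if $\sat(T)$ is closed under $g$ for all $T\in R\in\Gamma$. If $e_g$ preserves $\Gamma$, then $\Gamma$ admits $g$.
\end{lem}
\begin{proof}
The condition in the first statement is clearly necessary. If it holds, or if $e_g$ preserves $\Gamma$, then $e_g\circ\sat$ preserves $\Gamma$. So for saturated $T$ we get $T\subseteq e_g(T)\subseteq\sat(T)=T$.
\end{proof}

\begin{thm}\label{thm:main}
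Let $\Gamma$ be a finite Horn set constraint language.
\begin{enumerate}
\item If $\Gamma$ admits $\wedge$, $\vee$, or $\maj$, or is preserved by a sporadic Venn map, then $\Csp(\Gamma)$ is solved in polynomial time by local consistency.
\item If $\Gamma$ is not as in (1), but admits $\oplus$, then $\Csp(\Gamma)$ is solved in polynomial time by local consistency together with Gaussian elimination. It is not definable in fixed-point logic with counting, so local consistency alone does not solve it.
\item In all other cases $\Gamma$ pp-constructs $K_3$, and $\Csp(\Gamma)$ is NP-complete.
\end{enumerate}
Given defining formulas for $\Gamma$, one can decide which case applies.
\end{thm}

The theorem combines Propositions~\ref{prop:decidable}, \ref{prop:local}, \ref{prop:gauss}, \ref{prop:hard}, and~\ref{prop:fpc}.

\medskip
\noindent{\bf Examples.} Note that an inclusion-maximal type of a relation of $\Gamma$ is saturated.
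\begin{enumerate}
\item Suppose that each equation occurring positively in the Horn clauses for $\Gamma$ describes a set of patterns closed under $g$. Then $e_g$ preserves $\Gamma$. For $g=\wedge$ these are the Horn-Horn languages of~\cite{BH}. For $g=\maj$ one may use inclusion, disjointness, and $x\sqcup y={\bf 1}$ together.
\item Let $W$ consist of the patterns of length four whose number of ones is not two, and let $\Gamma$ consist of the relation $\{W\}$. Since $W$ is closed under no Schaefer operation, $\Gamma$ admits none. But $F_Q(W)=W$ if $Q$ consists of the indicator function of one proper element and its negation. So $\Gamma$ is in case (1).
\item The language consisting of $x+y=z$ and $x\neq y$ is in case (2). It is preserved by $e_\oplus$, and the saturated type $\{000,011,101,110\}$ is closed under no other Schaefer operation. By Fact~\ref{fact:sporadic}, a sporadic map preserving the first relation comes from predicates that vanish on all proper elements, and so it violates the second.
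\item The relation `$x$ is the disjoint union of the non-empty sets $y$ and $z$' is in case (3). Its largest type $\{000,110,101\}$ is closed under no Schaefer operation, and Fact~\ref{fact:sporadic} excludes sporadic maps.
\end{enumerate}

\begin{cor}\label{cor:minimal}
Let $\Theta$ be a finite set of non-empty Boolean relations. Deciding whether a conjunction of $\Theta$-constraints is a minimal network is in P if one Schaefer operation preserves all relations of $\Theta$, or if one sporadic Venn map fixes all of them. Otherwise it is NP-complete.
\end{cor}
\begin{proof}
This problem is $\Csp(\Gamma)$ for the Horn language $\Gamma=\{\{T\}\mid T\in\Theta\}$, and all $T\in\Theta$ are saturated. Apply Lemma~\ref{lem:admits} and Theorem~\ref{thm:main}.
\end{proof}

\section{Canonical Predicates}
\label{sect:canonical}
We first show that every Venn map is generated by predicates with a finite description. Let $B$, $z_j$, and $p_j$ be as in Section~\ref{sect:languages}. For $y\in\A$ define $\sigma(y)\in\{0,1,0^*,1^*\}^n$ by
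$$\sigma_j(y)=\begin{cases}p_j(y)&\text{if } y\sqcap z_j\in\{{\bf 0},z_j\},\\ p_j(y)^*&\text{otherwise.}\end{cases}$$
Thus $y\in B$ if and only if $\sigma(y)$ has no star. The values of $\sigma$ on the entries of a tuple can be read off from its profile.

A predicate is \emph{canonical over $B$} if it has the form $\psi\circ\sigma$, for some choice of the $p_j$ and some $\psi\colon\{0,1,0^*,1^*\}^n\to\{0,1\}$. It is \emph{canonical} if it is canonical over some finite $B$. For a Venn map $F$ put
$$X(F)=\{q\mid q\circ a\in F(\tp(a))\text{ for all tuples } a\}.$$

We use the finite unions theorem (see~\cite{GRS}): for all $N$ and $r$ there is an $M$ such that every $r$-colouring of the subsets of $[M]=\{1,\dots,M\}$ admits $N$ pairwise disjoint non-empty sets all of whose non-empty unions have the same colour. It has the following product form.

\begin{fact}\label{fact:ramsey}
For all $n,N,r$ there are $M_1,\dots,M_n$ with the following property. For every $r$-colouring of $\prod_j{\cal P}([M_j])$ one can choose $N$ pairwise disjoint non-empty subsets of each $[M_j]$ such that the colour of $(u_1,\dots,u_n)$, where each $u_j$ is a union of chosen sets, depends only on which $u_j$ are empty.
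\end{fact}
\begin{proof}
By induction, take $M_1,\dots,M_{n-1}$ for $r^2$ colours. Colour each $u_n$ by the colouring it induces on the first $n-1$ factors. For large $M_n$ we find $N$ disjoint sets whose non-empty unions all induce the same colouring $\chi_1$. Let $\chi_0$ be induced by $u_n=\emptyset$, and apply the induction hypothesis to the pair $(\chi_0,\chi_1)$.
\end{proof}

\begin{lem}\label{lem:canonical}
Let $F$ be a Venn map, $a$ a tuple, and $m\in F(\tp(a))$. Then $m=q\circ a$ for some $q\in X(F)$ that is canonical over $\langle a\rangle$. In particular $F=F_Q$, where $Q$ is the set of canonical members of $X(F)$.
\end{lem}
\begin{proof}
Let $B=\langle a\rangle$, with $z_j$ and $p_j$ as above. Given $N\geq1$, take $M_1,\dots,M_n$ from Fact~\ref{fact:ramsey} for $2^{|B|}$ colours. Split $z_j$ into $M_j+1$ non-zero parts, and identify the subsets of $[M_j]$ with the joins of the parts outside $p_j$. Let $C$ be the algebra generated by all parts. Since $F(\tp(a))=F(\tp(C))\circ a$, there is an $h\in F(\tp(C))$ with $h\circ a=m$. Colour $(u_1,\dots,u_n)$ by the function
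$$B\to\{0,1\},\qquad b\mapsto h(b+u_1+\dots+u_n).$$
Let $C_N$ be generated by $B$ and the sets chosen by Fact~\ref{fact:ramsey}. Every $y\in C_N$ has the form $b+u_1+\dots+u_n$, with $b\in B$ and unions $u_j$ of chosen sets. Here $\sigma(y)$ determines $b$ and tells which $u_j$ are empty. So $h=\psi_N\circ\sigma$ on $C_N$, for some $\psi_N$.

One function $\psi$ equals $\psi_N$ for infinitely many $N$. Put $q=\psi\circ\sigma$; then $q\circ a=m$. Let $c$ be any tuple, and choose $N\ge|\tp(c)|$ with $\psi_N=\psi$. As $C_N$ has $N+1$ atoms below each $z_j$, it contains a tuple $c'$ with the same profile as $c$. With the $h$ belonging to this $N$ we get $q\circ c=h\circ c'\in F(\tp(c'))=F(\tp(c))$. Hence $q\in X(F)$.
\end{proof}

\begin{prop}\label{prop:decidable}
It is decidable which case of Theorem~\ref{thm:main} applies to $\Gamma$.
\end{prop}
\begin{proof}
For $q=\psi\circ\sigma$ the type $F_q(T)$ depends only on $\psi$ and $T$, and by Lemma~\ref{lem:realise} it can be computed by listing all profiles. Call $F_Q$ a \emph{candidate} if each $q\in Q$ is canonical over an algebra with at most $2^k$ atoms. There are finitely many candidates, and we can test which of them preserve $\Gamma$. By Lemma~\ref{lem:canonical}, every Venn map agrees with a candidate on all types with at most $k$ coordinates. So we can compute $\sat$ on these types, and Lemma~\ref{lem:admits} tells us which operations $\Gamma$ admits.

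It remains to see that a sporadic map $F_Q$ agrees on these types with a candidate whose functions $\psi$ are constant on the arguments with a star; such candidates are sporadic. For $q\in Q$ and a tuple $a$ of length at most $k$, let $q_a$ agree with $q$ on $\langle a\rangle$ and take the default of $q$ elsewhere. Given a tuple $c$, extend $a$ freely to a tuple $(a,c')$ of type $\tp(a,c)$, over an algebra containing $a$ and the exceptions of $q$. Then $q_a\circ c=q\circ c'$. Hence $F_{q_a}(T)\subseteq F_q(T)$ for all $T$. Since $q_a\circ a=q\circ a$, the predicates $q_a$ give the required candidate.
\end{proof}

Write $X=X(\sat)$, and let $\cal C$ be the set of Boolean operations that preserve all reduced saturated types. The Schaefer operations are idempotent, so deleting constant and repeated coordinates does not affect whether they preserve a type. Hence $\Gamma$ admits $g$ if and only if $g\in\cal C$.

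A predicate $q\in X$ maps every tuple of a saturated type $T$ to a pattern of $T$. This is weaker than being a polymorphism of $T$, since the tuple has to display \emph{all} patterns of $T$. The idea of the next proof is to display them below one atom, which leaves the other atoms unrestricted.

\begin{prop}\label{prop:structure}
Suppose that $\Gamma$ admits none of $\wedge$, $\vee$, $\maj$. Let $q=\psi\circ\sigma\in X$ be canonical over $B$. Then there is an affine function $\tau\in\cal C$ such that
\begin{equation}\label{eq:tau}
q(y)=\tau(p_1(y),\dots,p_n(y))
\end{equation}
for all $y\notin B$. If $\tau$ is not constant, or if $\Gamma$ admits $\oplus$, then \eqref{eq:tau} holds for all proper $y$.
\end{prop}
\begin{proof}
Fix $j\le n$. Define a Boolean function $\varphi_j$ of the variables $u_1,\dots,u_n$ and $v_l,w_l$ $(l\neq j)$ as $\psi(s_1,\dots,s_n)$, where $s_j=u_j^*$, and where for $l\neq j$
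$$s_l=\begin{cases}u_l&\text{if } u_l=v_l=w_l,\\ u_l^*&\text{otherwise.}\end{cases}$$
Let $T$ be reduced and saturated, and substitute patterns of $T$ for the variables. By Lemma~\ref{lem:realise} there is a tuple $a$ whose profile has $T_j=T$, has $T_l=\{u_l,v_l,w_l\}$ for $l\neq j$, and has $m_l=u_l$ for all $l$. Its type is $T$. As $T$ has no constant coordinate, $\sigma_j$ is starred on all entries of $a$. So applying $\varphi_j$ coordinatewise yields $q\circ a$, which lies in $\sat(T)=T$. Thus $\varphi_j\in\cal C$, and $\varphi_j$ is affine by Theorem~\ref{thm:post}.

When $w_l\neq u_l$, changing $v_l$ does not change the value of $\varphi_j$. Being affine, $\varphi_j$ does not depend on $v_l$ at all, and likewise not on $w_l$. So $\varphi_j=\tau_j(u_1,\dots,u_n)$ with $\tau_j\in\cal C$. Whenever $s_j$ is starred, $\psi(s)$ is therefore the value of $\tau_j$ on the bits underlying $s$. The arguments with $n$ stars show that all $\tau_j$ are the same function $\tau$. This proves \eqref{eq:tau} for $y\notin B$.

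Now suppose that \eqref{eq:tau} fails at a proper $b\in B$, and put $\gamma=\tau(p_1(b),\dots,p_n(b))$. Assume first that $\tau$ is not constant; say it depends on its first argument. We claim:
\begin{quote}
$(*)$ If $T$ is reduced and saturated, $m\in T$, and $m(r)=\gamma$, then flipping the coordinate $r$ of $m$, together with its partner if it has one, gives a pattern of $T$.
\end{quote}
Put $T_j=\{m'\in T\mid m'(r)=p_j(b)\}$. These sets are non-empty, and they cover $T$ because $b$ is proper. Choose $m_j\in T_j$ for $j\geq2$, and let $m_1=\tau(m,m_2,\dots,m_n)\in T$. Since $\tau$ is affine and depends on its first argument, $\tau(m_1,\dots,m_n)=m$ and $m_1(r)=p_1(b)$. So $m_1\in T_1$, and there is a tuple $a$ with this profile. It has type $T$, we have $a_r=b$, and $a_l\notin B$ unless $l$ is $r$ or its partner. Hence $q\circ a\in T$ differs from $m$ at $r$, and agrees with $m$ outside $r$ and its partner. This proves $(*)$.

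If no reduced saturated type has partners, then by $(*)$ these types are all closed downwards (if $\gamma=1$) or all closed upwards (if $\gamma=0$). Then $\Gamma$ admits $\wedge$ or $\vee$, a contradiction. Otherwise $\{01,10\}$ is saturated. This is the type of $(b,\bar b)$, so $q(\bar b)=q(b)+1$. It is also preserved by $\tau$, so $\tau(p_1(\bar b),\dots,p_n(\bar b))=\gamma+1$. Thus \eqref{eq:tau} fails at $\bar b$ too, and $(*)$ holds for both values of $\gamma$. Every reduced saturated type then consists of all patterns in which partners differ. So $\Gamma$ admits $\maj$, again a contradiction.

Finally, assume that $\tau$ is constant and that $\Gamma$ admits $\oplus$. Then $q$ is almost constant. By Fact~\ref{fact:sporadic}, every reduced saturated type contains $(\gamma,\dots,\gamma)$. It therefore has no partners, and so it also contains all patterns at distance one from this one. Being an affine space, it contains all patterns. So $\Gamma$ admits $\wedge$, a contradiction.
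\end{proof}

We draw one consequence for the affine case and one for the hard case.

\begin{cor}\label{cor:affine}
If $\Gamma$ admits $\oplus$ but none of $\wedge$, $\vee$, $\maj$, then $\sat(e_\oplus(T))=\sat(T)$ for all types $T$.
\end{cor}
\begin{proof}
Let $q\in X$ be canonical, with $\tau$ as in Proposition~\ref{prop:structure}. Let $f$ be the affine map on $n$-tuples of patterns that applies $\tau$ in the non-constant coordinates of $T$, and returns $q({\bf 0})$ or $q({\bf 1})$ in the coordinates that are constantly $0$ or $1$. Profiles with all $T_j=T$ show that $F_q(T)=f(T^n)$. Since $T$ and $e_\oplus(T)$ have the same constant coordinates, also $F_q(e_\oplus(T))=f(e_\oplus(T)^n)$, which is the affine hull of $f(T^n)$. As $\sat(T)$ is an affine space, we obtain
$$F_q(T)\subseteq F_q(e_\oplus(T))\subseteq\sat(T).$$
Take the union over all $q$ and use Lemma~\ref{lem:canonical}.
\end{proof}

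A predicate, or a pattern on $B$, is \emph{regular on $B$} if on the proper elements of $B$ it agrees with $p+s$, for an ultrafilter $p$ and a \emph{sign} $s\in\{0,1\}$. If $B$ has at least three atoms, then $s$ is the value taken on all atoms but one, so the sign is unique.

\begin{lem}\label{lem:rigid}
Suppose that $\Gamma$ admits no Schaefer operation. There is an $N\ge3$ such that every $q\in X$ that is regular on one subalgebra with $N$ atoms is regular on all finite subalgebras.
\end{lem}
\begin{proof}
We claim that for some $N\geq3$ no almost constant $q\in X$ is regular on a subalgebra with $N$ atoms. Suppose not. Then one default value occurs for infinitely many $N$; say it is $0$. Let $T$ be reduced and saturated. Choose an almost constant $q\in X$ with default $0$ that is regular on a subalgebra $C$ with at least $|T|+3$ atoms. Let $B\supseteq C$ be a finite subalgebra containing the exceptions of $q$.

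The predicate $q$ takes the value $1$ on a proper element. By Fact~\ref{fact:sporadic}, $T$ contains the zero pattern, so has no partners, and so contains all unit vectors. Hence no coordinate of $T$ is determined by the others. Let $m\in T$, and let $K$ be a non-empty set of coordinates on which $m$ is $1$. Then $T|_K$ contains both constant patterns. We realise $T|_K$ in $C$ by labelling the atoms of $C$ with patterns. Giving the appropriate constant pattern to the atom that defines $q$ on $C$, we obtain a realisation on whose entries $q$ is $1$. Its free extension $a$ over $B$ has type $T$, and $q\circ a\in T$ is the indicator function of $K$.

So all reduced saturated types are closed downwards, and $\Gamma$ admits $\wedge$. For default $1$ the symmetric argument shows that $\Gamma$ admits $\vee$. This contradiction proves the claim.

Now let $q\in X$ be regular on a subalgebra $C$ with $N$ atoms, and let $B\supseteq C$ be finite. By Lemma~\ref{lem:canonical}, $q$ agrees on $B$ with a canonical $q'\in X$. By the claim $q'$ is not almost constant, so its function $\tau$ is not constant. By Theorem~\ref{thm:post}, $\tau$ is a projection or a negated projection. Proposition~\ref{prop:structure} shows that $q$ is regular on $B$, and hence on all subalgebras of $B$.
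\end{proof}

\section{Algorithm for Horn Set Constraints}
\label{sect:algorithm}
The algorithm in Figure~\ref{fig:alg} maintains, for each small set $L$ of variables, the regions of the Venn diagram on $L$ that may still be non-empty. By \emph{local consistency} we mean the algorithm without rule (R3).

\begin{figure}[ht]
\begin{center}
\small
\fbox{
\begin{tabular}{l}
Venn-Consistency($\Phi$)\\
// Input: an instance $\Phi$ of $\Csp(\Gamma)$ with variable set $V$\\
// $K$ and $L$ range over the subsets of $V$ of size at most $2k+1$\\
$S_L:=\{0,1\}^L$ for all $L$\\
Apply the following rules until nothing changes; reject if some $S_L$ becomes empty.\\
\hspace{.3cm}(R1) For $K\subseteq L$: delete from $S_K$ the patterns with no extension in $S_L$,\\
\hspace{1.1cm}and from $S_L$ the patterns whose restriction is not in $S_K$.\\
\hspace{.3cm}(R2) For a constraint $R(x)$ whose set of variables is $L$:\\
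\hspace{1.1cm}replace $S_L$ by the union of all types $T\subseteq S_L$ with $T\circ x\in R$.\\
\hspace{.3cm}(R3) Let $W:=\{w\in\{0,1\}^V\mid w|_L\in e_\oplus(S_L)\text{ for all } L\}$;\\
\hspace{1.1cm}replace each $S_L$ by $S_L\cap W|_L$.\\
Accept
\end{tabular}}
\end{center}
\caption{The consistency algorithm.}
\label{fig:alg}
\end{figure}

Only polynomially many patterns can be deleted. The set $W$ is given by a system of linear equations of polynomial size, so $W|_L$ is found by Gaussian elimination. Hence the algorithm runs in polynomial time.

If $Z$ is a solution type, each rule maintains the inclusions $Z|_L\subseteq S_L$. So a satisfiable instance is never rejected. Upon acceptance the types $S_L$ form a \emph{consistent family}: $S_L|_K=S_K$ for $K\subseteq L$, and, by Fact~\ref{fact:horn}, $S_L\circ x\in R$ for every constraint $R(x)$ on $L$. If $F$ preserves $\Gamma$, then the types $F(S_L)$ form a consistent family too.

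\begin{prop}\label{prop:local}
In case (1) of Theorem~\ref{thm:main}, every instance with a consistent family is satisfiable.
\end{prop}
\begin{proof}
Let $(S_L)$ be a consistent family. Let $F$ be a sporadic map preserving $\Gamma$ if there is one, and $F=\sat$ otherwise. Put $U_L=F(S_L)$ and
$$Z=\{w\in\{0,1\}^V\mid w|_{K'}\in U_{K'}\text{ whenever }|K'|\le k\}.$$
It suffices to extend every $m\in U_K$ with $1\le|K|\le k$ to some $w\in Z$. For then $Z|_K=U_K$, and $Z$ is a solution type.

Suppose that $F=F_Q$ is sporadic. Write $m=q\circ a$ with $q\in Q$ and $\tp(a)=S_K$. If $y\in V$ is determined by $K$ in $S_{K\cup\{y\}}$, then every extension of $a$ of this type has the same entry $a_y\in\langle a\rangle$ at $y$, and we put $w(y)=q(a_y)$. Otherwise let $w(y)$ be the default of $q$. Then $w$ extends $m$. Given $K'$, extend $a$ freely to a tuple $c$ of type $S_{K\cup K'}$, over an algebra containing $a$ and the exceptions of $q$. Then $w|_{K'}=q\circ c|_{K'}\in F(S_{K'})$. So $w\in Z$.

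Otherwise all $U_L$ are closed under the same operation among $\wedge$, $\vee$, $\maj$. For $\wedge$, let $w(y)$ be the least value at $y$ of an extension of $m$ in $U_{K\cup\{y\}}$. By consistency, $w|_{K\cup K'}$ is the meet of all extensions of $m$ in $U_{K\cup K'}$, so it belongs to $U_{K\cup K'}$. Hence $w\in Z$. The case of $\vee$ is dual.

For $\maj$, we extend $m$ one variable at a time, keeping $w|_{\{x,x'\}}\in U_{\{x,x'\}}$ for all assigned $x,x'$. Each assigned $x$ permits a set of values for the next variable $y$. Any two of these sets intersect, by consistency on $\{x,x',y\}$. Pairwise intersecting subsets of $\{0,1\}$ have a common element, which we take as $w(y)$. In the end $w\in Z$, because each $U_{K'}$ is the conjunction of its projections to at most two coordinates.
\end{proof}

\begin{prop}\label{prop:gauss}
In case (2) of Theorem~\ref{thm:main}, every instance accepted by Venn-Consistency is satisfiable.
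\end{prop}
\begin{proof}
Upon acceptance $S_L\subseteq W|_L\subseteq e_\oplus(S_L)$. As $W$ is an affine space, $W|_L=e_\oplus(S_L)$. By Corollary~\ref{cor:affine},
$$\sat(W)|_L=\sat(e_\oplus(S_L))=\sat(S_L).$$
These types form a consistent family, so $\sat(W)$ is a solution type.
\end{proof}

\section{Hardness}
\label{sect:hardness}
A compactness argument turns our knowledge of $X$ into finite gadgets. For a finite subalgebra $C$, let $\Phi_C$ be the instance whose variables are the elements of $C$, and whose constraints are all $R(c)$, with $R\in\Gamma$ and $c$ a tuple in $C$, that hold in $\mathfrak A$.

\begin{lem}\label{lem:gadget}
For every finite subalgebra $B$ there is a pp formula $\theta_B$ over $\Gamma$, whose free variables are indexed by $B$, with the following properties.
\begin{enumerate}
\item Every tuple of type $\tp(B)$ satisfies $\theta_B$.
\item If a tuple of type $S$ satisfies $\theta_B$, then $S=\{q|_B\mid q\in Y\}$ for a set $Y\subseteq X$ such that $F_Y$ preserves $\Gamma$.
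\end{enumerate}
\end{lem}
\begin{proof}
Let $B\subseteq C_1\subseteq C_2\subseteq\cdots$ be finite subalgebras with union $\A$. There are finitely many types on $B$. So for some $t$, every type on $B$ that extends to a solution type of $\Phi_{C_t}$ extends to a solution type of every $\Phi_{C_j}$. Let $\theta_B$ be $\Phi_{C_t}$ with the variables outside $B$ existentially quantified. Then (1) holds, since a tuple of type $\tp(B)$ extends to one of type $\tp(C_t)$.

For (2), K\"onig's lemma gives solution types $Z_j$ of $\Phi_{C_j}$ with $Z_{j+1}|_{C_j}=Z_j$ and $Z_1|_B=S$. Let $Y$ be the set of predicates $q$ with $q|_{C_j}\in Z_j$ for all $j$. Every pattern of $Z_j$ extends to a member of $Y$. For $T\in R\in\Gamma$, the type $F_Y(T)$ is therefore the union of the types $Z_j\circ c$, where $c$ is a tuple of type $T$ in some $C_j$. These types lie in $R$, and hence so does $F_Y(T)$ by Fact~\ref{fact:horn}. Thus $F_Y$ preserves $\Gamma$, and $Y\subseteq X$ by the definition of $\sat$.
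\end{proof}

\begin{prop}\label{prop:hard}
If $\Gamma$ admits no Schaefer operation and is preserved by no sporadic Venn map, then $\Gamma$ pp-constructs $K_3$.
\end{prop}
\begin{proof}
Let $B$ be a subalgebra with $N$ atoms, where $N$ is as in Lemma~\ref{lem:rigid}. Call a partition of $\bf 1$ \emph{generic} if each part meets each atom of $B$. Let $D$ be generated by $B$ and a generic partition $d_1,d_2,d_3$. In $\theta_D$, quantify existentially all variables except those for $B$ and for $d_1,d_2,d_3$. We obtain a pp formula $\delta(x,y_1,y_2,y_3)$, where $x$ is indexed by $B$. It holds if $x$ is the inclusion of $B$ and $y_1,y_2,y_3$ is any generic partition.

Suppose that $\delta(a,c_1,c_2,c_3)$ holds. We claim:
\begin{enumerate}
\item[(a)] there is an ultrafilter $p$ such that $p\circ a$ is regular on $B$;
\item[(b)] for every such $p$, exactly one of $p(c_1),p(c_2),p(c_3)$ differs from the sign of $p\circ a$.
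\end{enumerate}
Choose witnesses for the quantifiers, and let $Y$ be given by Lemma~\ref{lem:gadget} for the resulting tuple indexed by $D$. The map $F_Y$ is not sporadic. By Lemma~\ref{lem:canonical}, the set $X(F_Y)\subseteq X$ contains a canonical predicate $q'$ that is not almost constant. It is regular on $B$ by Proposition~\ref{prop:structure} and Theorem~\ref{thm:post}. Since $q'|_B\in F_Y(\tp(B))$, some $q\in Y$ is regular on an isomorphic copy of $B$, and hence on $B$ by Lemma~\ref{lem:rigid}. This proves (a).

In (b), the pattern of $p$ on the whole tuple is $q|_D$ for some $q\in X$ that is regular on $B$. By Lemma~\ref{lem:rigid}, $q$ is regular on $D$, necessarily with the same sign. Exactly one $d_j$ lies in the corresponding ultrafilter, which proves (b).

Define a digraph $H$ on $\A^B\times\A^3$ with an edge from $(a,c)$ to $(a',c')$ if
$$a=a'\ \wedge\ \delta(a,c)\ \wedge\ \delta(a,c')\ \wedge\ \bigwedge_{j=1}^3\exists w\;\delta(a,c_j,c'_j,w).$$
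This is a pp definition. To 3-colour $H$, fix for each $a$ occurring in an edge one ultrafilter $p$ as in (a). Give a non-isolated vertex $(a,c)$ the colour $j$ for which $p(c_j)$ differs from the sign. By (b), applied to the last conjunct, adjacent vertices get different colours.

To find $K_3$ in $H$, let $a$ be the inclusion of $B$. Take a generic partition into six parts, indexed by the permutations $\pi$ of $\{1,2,3\}$. Let $c^r_j$ be the join of the parts with $\pi(r)=j$. Every row and every column of the matrix $(c^r_j)$ is a generic partition. So the vertices $(a,c^1)$, $(a,c^2)$, $(a,c^3)$ are pairwise joined in both directions.
\end{proof}

The same gadgets show that Gaussian elimination is needed in the affine case.

\begin{prop}\label{prop:fpc}
In case (2) of Theorem~\ref{thm:main}, $\Csp(\Gamma)$ is not definable in fixed-point logic with counting.
\end{prop}
\begin{proof}
Solvability of systems of equations $u+v+w=\varepsilon$ over the two-element field is not definable in this logic~\cite{ABD}. We give a reduction by fixed gadgets; it is a first-order interpretation and so preserves definability. We may assume that $u,v,w$ are distinct, by replacing the equation with $u+r+r'=0$, $v+r'+r''=0$, $w+r+r''=\varepsilon$ for new unknowns $r,r',r''$.

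Let $B$ be a subalgebra with $2^k$ atoms. Every solution type of $\Phi_B$ has a pattern that is not constant on the proper elements. Otherwise its patterns extend to a set $Q$ of predicates that are constant on all proper elements of $\mathfrak A$. As $B$ realises all types with at most $k$ coordinates, the sporadic map $F_Q$ would preserve $\Gamma$.

Our instance consists of $\Phi_B$ and, for each pair $b,b'$ of proper elements of $B$, a separate copy of the following. Each unknown $v$ gets two variables $v_0,v_1$. For each equation $u+v+w=\varepsilon$, take a new variable $t$, and let $D$ be freely generated over $B$ by three elements named $u,v,w$. Impose $\theta_D$ twice. Both times, use the variables of $\Phi_B$ for the elements of $B$.
\begin{itemize}
\item The first time, use $u_0,v_0,w_0$ for the generators and $t$ for $u+v+w$.
\item The second time, use $u_1,v_1,w_1$ for the generators and $t$ for $u+v+w+\varepsilon(b+b')$.
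\end{itemize}
All other variables are new.

Suppose that $s$ solves the system. Map $B$ identically, choose the $v_0$ as free generators over $B$, and put $v_1=v_0+s(v)(b+b')$. The $v_1$ are again free over $B$, and the two values required for $t$ coincide. So the instance is satisfiable by Lemma~\ref{lem:gadget}(1).

Conversely, take a solution of the instance, and an ultrafilter $p$ that separates the values of the variables for some proper $b,b'\in B$. We use the copy for this pair. On each gadget the pattern of $p$ lies in $\sat(\tp(D))$. By Lemma~\ref{lem:canonical} and Proposition~\ref{prop:structure}, it agrees with an affine function on the proper elements of $D$. Affine functions commute with sums of an odd number of terms, so
$$p(u_0)+p(v_0)+p(w_0)=p(t)=p(u_1)+p(v_1)+p(w_1)+\varepsilon.$$
Hence $s(v)=p(v_0)+p(v_1)$ solves the system.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

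\section{Maximality}
\label{sect:maximal}
The classification also has consequences for languages that are not Horn. For a Schaefer operation $g$, let $\EI_g$ be the set of all quantifier-free definable relations $R$ such that $T,S\in R$ implies $e_g(T\cup S)\in R$. The language $\EI_\wedge$ is the class $\EI$, so for $g=\wedge$, and by duality for $g=\vee$, the next theorem is due to Bodirsky and Hils~\cite{BH}. One proof covers all four cases.

\begin{thm}
Let $g$ be a Schaefer operation. Every finite subset of $\EI_g$ has a CSP in P. If $R\notin\EI_g$ is quantifier-free definable, then some finite subset of $\EI_g\cup\{R\}$ has an NP-complete CSP.
\end{thm}
\begin{proof}
For $R\in\EI_g$ put $R'=\{T\mid e_g(T)\in R\}$. Then $R\subseteq R'$, and $e_g$ maps $R'$ into $R$. So replacing each $R$ by $R'$ does not change the CSP. The relations $R'$ are Horn and preserved by $e_g$. Tractability follows from Lemma~\ref{lem:admits} and Theorem~\ref{thm:main}.

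Now let $R\notin\EI_g$. Suppose first that $e_g(T)\notin R$ for some $T\in R$. Intersecting $R$ with $\{T,e_g(T)\}\in\EI_g$ defines the relation $\{T\}$. Consider the reduced types
\begin{align*}
T_\wedge&=\{000,010,100,111\}, & T_{\maj}&=\{01,10\}\times\{01,10,11\},\\
T_\vee&=\{111,101,011,000\}, & T_\oplus&=\{01,10\}\times\{000,011,101,110\}.
\end{align*}
The type $T_g$ is closed under $g$ and under no other Schaefer operation, and $\{T_g\}\in\EI_g$. By Fact~\ref{fact:sporadic}, no sporadic map fixes $T_g$. Indeed, $T_{\maj}$ and $T_\oplus$ have no constant pattern, while $T_\wedge$ and $T_\vee$ have non-constant patterns but omit both $001$ and $110$. Since $T$ is not closed under $g$, the Horn language $\{\{T\},\{T_g\}\}$ is in case (3) of Theorem~\ref{thm:main}.

Otherwise $R$ is preserved by $e_g$. Then there are $T,S\in R$, both closed under $g$, with $e_g(T\cup S)\notin R$. Neither of $T$ and $S$ contains the other. Intersecting $R$ with $\{T,S,e_g(T\cup S)\}\in\EI_g$ defines $\{T,S\}$. For every type $U$, the relation $\tp(x)\subseteq U\rightarrow u=v$ belongs to $\EI_g$, and so does $\neq$. The formula
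$$\exists x\,\big(\tp(x)\in\{T,S\}\wedge(\tp(x)\subseteq T\rightarrow u=v)\wedge(\tp(x)\subseteq S\rightarrow v=w)\big)\wedge u\neq w$$
is thus a pp definition of $u=v\neq w\vee u\neq v=w$. This relation has an NP-complete CSP~\cite{BK}.
\end{proof}

\section{Concluding Remarks}
For finite Horn languages the border of tractability is now known: one algorithm solves every such set CSP outside case (3), and the problems in case (3) are NP-complete. The exponent in the running time depends on the arity of the language, and we have not tried to match the quadratic bound that~\cite{BH} obtains for $\EI$.

Types also settle a side question from the first version of~\cite{BH}, namely whether every relation preserved by both $e$ and $i$ is Horn-Horn. The counterexample suspected there is
$$(x\sqcup y\neq{\bf 1}\vee u\sqcup v={\bf 1})\ \wedge\ \bar x\sqcup y\neq{\bf 1}\ \wedge\ x\sqcup\bar y\neq{\bf 1}.$$
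On the coordinates $x,y,u,v$ this relation contains $T=\{1010,1001,0110\}$, but not $T'=T\cup\{1000\}$. As $T\subseteq T'\subseteq e_\wedge(T)$, every Horn-Horn formula true for $T$ is true for $T'$. So the suspicion was correct.

The classification of all set constraint languages is not settled here. Without closure under unions the saturation need not preserve the language, and other algorithms become relevant. For instance, temporal CSPs~\cite{BKtemp} can be expressed by chains of sets. A natural next case is that of languages in which every satisfiable instance has a largest solution type.

\begin{thebibliography}{99}
\bibitem{AGK} S.~Abramsky, G.~Gottlob, and P.~G. Kolaitis. Robust constraint satisfaction and local hidden variables in quantum mechanics. In \emph{Proceedings of IJCAI}, 2013.
\bibitem{ABD} A.~Atserias, A.~Bulatov, and A.~Dawar. Affine systems of equations and counting infinitary logic. \emph{Theoretical Computer Science} 410, 2009.
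\bibitem{BP} K.~A. Baker and A.~F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Mathematische Zeitschrift} 143, 1975.
\bibitem{BKOPP} L.~Barto, M.~Kompatscher, M.~Ol\v{s}\'ak, T.~Van Pham, and M.~Pinsker. Equations in oligomorphic clones and the constraint satisfaction problem for $\omega$-categorical structures. \emph{Journal of Mathematical Logic} 19, 2019.
\bibitem{BOP} L.~Barto, J.~Opr\v{s}al, and M.~Pinsker. The wonderland of reflections. \emph{Israel Journal of Mathematics} 223, 2018.
\bibitem{Book} M.~Bodirsky. \emph{Complexity of Infinite-Domain Constraint Satisfaction}. Lecture Notes in Logic 52, Cambridge University Press, 2021.
\bibitem{BB} M.~Bodirsky and B.~Bodor. A complexity dichotomy in spatial reasoning via Ramsey theory. arXiv:2008.10261.
\bibitem{BH} M.~Bodirsky and M.~Hils. Tractable set constraints. \emph{Journal of Artificial Intelligence Research} 45:731--759, 2012. Preprint version: arXiv:1104.1045.
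\bibitem{BK} M.~Bodirsky and J.~K\'ara. The complexity of equality constraint languages. \emph{Theory of Computing Systems} 43, 2008.
\bibitem{BKtemp} M.~Bodirsky and J.~K\'ara. The complexity of temporal constraint satisfaction problems. \emph{Journal of the ACM} 57, 2010.
\bibitem{BM} M.~Bodirsky and A.~Mottet. A dichotomy for first-order reducts of unary structures. \emph{Logical Methods in Computer Science} 14, 2018.
\bibitem{BPT} M.~Bodirsky, M.~Pinsker, and T.~Tsankov. Decidability of definability. \emph{Journal of Symbolic Logic} 78, 2013.
\bibitem{BJR} M.~Broxvall, P.~Jonsson, and J.~Renz. Disjunctions, independence, refinements. \emph{Artificial Intelligence} 140, 2002.
\bibitem{CH} N.~Creignou and J.-J. H\'ebrard. On generating all solutions of generalized satisfiability problems. \emph{RAIRO Informatique Th\'eorique et Applications} 31, 1997.
\bibitem{DJ} T.~Drakengren and P.~Jonsson. Reasoning about set constraints applied to tractable inference in intuitionistic logic. \emph{Journal of Logic and Computation} 8, 1998.
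\bibitem{Gottlob} G.~Gottlob. On minimal constraint networks. \emph{Artificial Intelligence} 191--192, 2012.
\bibitem{GRS} R.~L. Graham, B.~L. Rothschild, and J.~H. Spencer. \emph{Ramsey Theory}. Second edition, Wiley, 1990.
\bibitem{Ham} L.~Ham. Gap theorems for robust satisfiability: Boolean CSPs and beyond. arXiv:1610.09574.
\bibitem{HJ} L.~Ham and M.~Jackson. All or nothing: toward a promise problem dichotomy for constraint problems. arXiv:1611.00886.
\bibitem{MO} K.~Marriott and M.~Odersky. Negative Boolean constraints. \emph{Theoretical Computer Science} 160, 1996.
\bibitem{Post} E.~L. Post. \emph{The Two-Valued Iterative Systems of Mathematical Logic}. Princeton University Press, 1941.
\bibitem{Schaefer} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{Proceedings of STOC}, 1978.
\end{thebibliography}

\end{document}
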